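# Optimal Discount Dependence in Bellman-Convex Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a continuous Markov decision process becomes more expensive as the accuracy $\varepsilon$ shrinks and as the horizon $H=(1-\gamma)^{-1}$ grows. For Bellman-convex processes with $d_s$ state and $d_a$ action coordinates, the optimal accuracy dependence of policy learning is known to be $\varepsilon^{-2-d_s/2}$. The available upper bound, however, carries the factor $H^{7+d_s}$. We determine the joint dependence. For fixed dimensions and Lipschitz constants, the minimax number of generative-model samples is $\widetilde\Theta((H/\varepsilon)^{2+d_s/2})$, the cost of a single Bellman update at accuracy $\varepsilon/H$. Uniform recovery of $Q^\star$ needs only $\widetilde O(\varepsilon^{-2-(d_s+d_a)/2})$ further samples. We also identify what Bellman convexity contributes. Both accuracy exponents remain attainable when $Q^\star$ alone is convex and Lipschitz. In that larger class, when $d_a\ge d_s$, policy learning requires $\Omega(H^{2+d_s}\varepsilon^{-2-d_s/2})$ samples.

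**Keywords.** Continuous MDPs, Bellman convexity, effective horizon, minimax sample complexity.

## 1 Introduction

Inventory, storage and constrained linear control problems have continuous states and actions, and their value functions are often convex. Anonymous (2026) formalized this structure as *Bellman convexity*: a Bellman update maps a class of convex Lipschitz functions into itself. With a generative model and a fixed discount factor, that work obtains the optimal rates $\varepsilon^{-2-d_s/2}$ for policy learning and $\varepsilon^{-2-(d_s+d_a)/2}$ for uniform recovery of $Q^\star$.

These applications usually have long horizons, and there the guarantees are weak. With Lipschitz constants held fixed, the two upper bounds grow as $H^{7+d_s}$ and $H^{5+(d_s+d_a)/2}$. They also require convexity of the update of every function in the class. Anonymous (2026) leaves open both the discount dependence and the extension to broader models.

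We address both questions. Write $p=d_s+d_a$. The following bounds hold for fixed dimensions, geometry and Lipschitz constants.

**Minimax-optimal policy learning in accuracy and horizon.** We introduce primal–dual envelope learning (PDEL). Under either form of Bellman convexity, it finds a policy that is $\varepsilon$-optimal at every state from $\widetilde O((H/\varepsilon)^{2+d_s/2})$ samples. This saves a factor $H^{5+d_s/2}$, and the prefactor stays polynomial in $d_a$. A matching lower bound holds on instances whose Lipschitz constants equal one for every $\gamma$.

**A horizon-free leading term for $Q^\star$ recovery.** PDEL recovers $Q^\star$ from $\widetilde O(\varepsilon^{-2-p/2}+(H/\varepsilon)^{2+d_s/2})$ samples. This removes the factor $H^{5+p/2}$ from the term that dominates for small $\varepsilon$.

**Learning from convexity of $Q^\star$ alone.** A second algorithm attains both optimal accuracy exponents with no closure assumption. We prove that the optimal horizon dependence cannot be retained in this larger class.

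## 2 Convex Continuous MDPs

We use the model of Anonymous (2026). The feasible pairs $x=(s,a)$ form a known compact convex set $\mathcal X\subset\mathbb R^p$ of diameter $D>0$. Its state projection is $\mathcal S\subset\mathbb R^{d_s}$, and its sections $\mathcal A(s)$ are $L_A$-Lipschitz in Hausdorff distance. A query at $x$ returns a fresh next state $S'$ and a cost $C\in[0,1]$. Costs are minimized with discount $\gamma\in[0,1)$. Output policies are stationary and may be randomized. Define

$$F_v(x)=\mathbb E[C+\gamma v(S')\mid x],\qquad (\mathcal Bv)(s)=\min_{a\in\mathcal A(s)}F_v(s,a),\qquad \mathcal TQ=F_{\min_aQ(\cdot,a)}.$$

Let $\mathcal Q_L$ and $\mathcal V_L$ be the convex $L$-Lipschitz functions with values in $[0,H]$ on $\mathcal X$ and on $\mathcal S$, respectively.

**Assumption 2.1 (Q-Bellman convexity).** *$\mathcal T(\mathcal Q_L)\subseteq\mathcal Q_L$.*

**Assumption 2.2 (V-Bellman convexity).** *For some $L_V\le L$, we have $\mathcal B(\mathcal V_{L_V})\subseteq\mathcal V_{L_V}$, and $F_v$ is convex and $L$-Lipschitz whenever $v\in\mathcal V_{L_V}$.*

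**Assumption 2.3 (Convex optimal Q function).** *$Q^\star$ is convex and $L$-Lipschitz.*

The first two assumptions are due to Anonymous (2026). Each implies the third, by value iteration from zero. The learner knows the constants in the assumption being used. They enter our bounds through

$$\kappa=1+(1+L_A)LD.$$

The notation $\widetilde O$ hides powers of logarithms of $H,\kappa,p,1/\varepsilon$ and $1/\delta$.

**Examples.** Convex Lipschitz costs with uniformly contractive affine dynamics and exogenous noise satisfy Assumption 2.2 with $L$ independent of $\gamma$. Lossless storage satisfies it with $L=O(H)$. See Propositions J.2 and J.4 of Anonymous (2026). Our upper bounds cover both regimes.

## 3 Horizon-Optimal Learning via Primal–Dual Envelopes

We first explain where fitted iteration loses powers of $H$. We then describe PDEL and state its guarantees.

### 3.1 The Cost of Fitted Iteration

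A Bellman error $\eta$ can cause policy loss $H\eta$, so the relevant accuracy is $\eta\asymp\varepsilon/H$. After centering the labels, one update at this accuracy costs about $\eta^{-2-d_s/2}$ samples. Fitted iteration pays this amount in about $H$ rounds. Its samples are hard to reuse because the informative sampling locations move with the iterate.

### 3.2 Primal–Dual Envelope Learning

We read a state function on $\mathcal X$ as $v(s,a)=v(s)$ and write $\mu(f)=\int f\,d\mu$. For an initial distribution $\rho$, the Lagrangian of the Bellman linear program is

$$\mathcal L(v,\mu)=(1-\gamma)\rho(v)+\mu(F_v-v).$$

It is unchanged when a constant is added to $v$. The method has three parts.

**Finding a distribution of useful pairs.** Two online learners compete on $\mathcal L$, using two samples per round. One chooses a convex $v$, and the other chooses $\mu$. Although $F_v-v$ is not convex, it admits a one-sample optimistic estimator with second moment $\widetilde O(\eta^{-d_s/2})$. The game returns a distribution $\mu$ and a lower bound $\underline v\le V^\star$.

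**Building an upper bound.** We draw anchors from $\mu$ and estimate their Bellman targets at a range of accuracies. The fixed point $\widehat v$ of the resulting envelope operator satisfies $\mathcal B\widehat v\le\widehat v$. This inequality lets us extract a policy with loss only $H\eta$ relative to $\widehat v$.

**Covering all initial states.** The gap $\widehat v-\underline v$ is observable and has $\rho$-average $O(H\eta)$. Each repetition therefore certifies at least half of the remaining points of a state net.

### 3.3 The PDEL Algorithm

Distances are measured in units of $D$ and costs in units of $\kappa$.

> **Algorithm 1: PDEL**
>
> **Require:** Accuracy $\varepsilon$ and failure probability $\delta$.
>
> 1. Set $\eta=\varepsilon/(180\kappa H)$. Let $G$ be an $\eta$-net of $\mathcal S$, and set $G_1=G$.
> 2. For $k=1,\dots,\lfloor\log_2|G|\rfloor+1$, while $G_k\ne\emptyset$:
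>    - Run the game (Lemma C.3) with $\rho$ uniform on $G_k$ to obtain $(\underline v_k,\mu_k)$.
>    - Build $\widehat v_k$ from $\mu_k$ (Lemma C.4).
>    - Learn an $\eta$-greedy policy $\pi_k$ for $\widehat v_k$ (Lemma C.2).
>    - Set $G_{k+1}=\{s\in G_k:\widehat v_k(s)-\underline v_k(s)>86H\eta\}$.
> 3. Return $\widehat\pi(s)=\pi_{k(s)}(s)$, where $k(s)$ minimizes $\widehat v_k(s)$.

### 3.4 Sample Complexity Guarantees

Constants $C_{d_s}$ and $C_p$ depend only on their subscripts.

**Theorem 3.1 (Upper bound under Bellman convexity).** *Suppose Assumption 2.1 or Assumption 2.2 holds. Let $0<\varepsilon\le H/2$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, PDEL returns a policy with $\|V^{\widehat\pi}-V^\star\|_\infty\le\varepsilon$ using*

$$\widetilde O\left(C_{d_s}\,p^5\left(\frac{\kappa}{(1-\gamma)\varepsilon}\right)^{2+d_s/2}\right)\tag{1}$$

*samples. With $\widetilde O(C_p\lceil\kappa/\varepsilon\rceil^{2+p/2})$ further samples, it also returns $\widehat Q$ with $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$.*

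**Discussion.** Theorem 4.1 of Anonymous (2026) gives order $C_{\rm pol}H^{5+d_s}\varepsilon^{-2-d_s/2}$, where $C_{\rm pol}$ contains a further factor $H^2$ from the label range. For fixed $L$, (1) lowers the horizon exponent from $7+d_s$ to $2+d_s/2$. For $L\asymp H$, it lowers it from $7+3d_s/2$ to $4+d_s$.

The policy lower bound of Anonymous (2026) has the form $(H/\varepsilon)^{2+d_s/2}$, but its instances have $L\asymp H$. To match (1), we need instances with bounded $L$.

**Theorem 3.2 (Lower bound with fixed Lipschitz constants).** *Let $d_s,d_a\ge1$ and $\mathcal X=[-1,1]^p$. Consider the MDPs satisfying both Assumptions 2.1 and 2.2 with $L=L_V=1$. There is $c>0$, depending only on the dimensions, such that for every $\gamma\in[0,1)$:*

1. *If $\varepsilon\le cH$, any algorithm using at most $c(H/\varepsilon)^{2+d_s/2}$ samples has $\|V^{\widehat\pi}-V^\star\|_\infty>\varepsilon$ with probability at least $1/3$ on some such MDP.*
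2. *If $\varepsilon\le c$, any algorithm using at most $c\varepsilon^{-2-p/2}$ samples has $\|\widehat Q-Q^\star\|_\infty>\varepsilon$ with probability at least $1/3$ on some such MDP.*

Thus the policy bound is optimal jointly in $\varepsilon$ and $\gamma$, up to logarithms. The $Q^\star$ bound is optimal in the same sense when $\varepsilon\le cH^{-(d_s+4)/d_a}$. The proofs are in Sections C and D.

## 4 Learning without Bellman Convexity

### 4.1 Refining Approximate Level Sets

Under Assumption 2.3, the target $F_v$ need not be convex or even continuous. If $\|v-V^\star\|_\infty\le\Delta$, however, it approximates the convex function $Q^\star$ within $\Delta$. This suffices to locate the $\Delta$-sublevel sets of the proximal objectives of $Q^\star$, up to a constant factor in volume.

Random points from these sets include anchors of accuracy $O(\Delta/H)$, although we cannot tell which points they are. The envelope operator over all the points is a contraction, and its fixed point has error at most $\Delta/2$. We repeat this refinement until the desired accuracy is reached.

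### 4.2 Sample Complexity Guarantees

**Theorem 4.1 (Upper bound for convex $Q^\star$).** *Suppose Assumption 2.3 holds, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, a policy with $\|V^{\widehat\pi}-V^\star\|_\infty\le\varepsilon$ can be learned from*

$$\widetilde O\big(C_pH^{p+2}(\kappa H/\varepsilon)^{2+d_s/2}\big)$$

*samples, and an estimate with $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$ from*

$$\widetilde O\big(C_p(\kappa/\varepsilon)^{2+p/2}+C_pH^{p+2}(\kappa/\varepsilon)^{2+d_s/2}\big)$$

*samples.*

**Discussion.** For fixed $\gamma$, both rates of Anonymous (2026) therefore hold without Bellman convexity. The leading term for $Q^\star$ remains horizon-free. For policy learning, some extra horizon dependence is necessary.

**Theorem 4.2 (Separation in the horizon).** *Let $d_a\ge d_s\ge1$ and $\mathcal X=[-1,1]^p$. There are $c,H_0>0$, depending only on $d_s$, such that the following holds for $H\ge H_0$ and $\varepsilon\le c$. Any algorithm using at most $cH^{2+d_s}\varepsilon^{-2-d_s/2}$ samples has $\|V^{\widehat\pi}-V^\star\|_\infty>\varepsilon$ with probability at least $1/3$ on some MDP satisfying Assumption 2.3 with $L=1$.*

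The hard instances lower the cost on a ball of radius of order $\sqrt\varepsilon/H$. Slow controlled motion spreads its effect over a wider region, which keeps $Q^\star$ convex. The proofs are in Sections E and F.

## 5 Convex Planning

PDEL does not need to enumerate a net of value functions.

**Proposition 5.1 (Convexity of the subproblems).** *Under Assumption 2.2 and for fixed dimensions, the deterministic optimization problems in PDEL can be written as convex programs. Their number and sizes are polynomial in $\kappa H/\varepsilon$ and $\log(H/\delta)$. Here a membership or support-function constraint for the known feasible sets counts as one constraint.*

As in Anonymous (2026), we treat these programs as solved exactly. One program is indexed by a net of $\mathcal X$. Its size, unlike the sample bound (1), is therefore exponential in $d_a$.

## 6 Conclusion

For fixed Lipschitz constants, Bellman-convex policy learning has minimax complexity $\widetilde\Theta(((1-\gamma)\varepsilon)^{-2-d_s/2})$. Convexity of $Q^\star$ accounts for the accuracy exponent, while closure under Bellman updates improves the horizon exponent. We have not determined the optimal dependence on $L$, the complexity of $Q^\star$ recovery at coarse accuracy, or the exact horizon exponent under Assumption 2.3.

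## A Appendix Roadmap

Each upper-bound section states its lemmas, deduces the theorem, and then proves the lemmas.

| Section | Content |
|---|---|
| B | Earlier work and the origin of the tools |
| C | The PDEL upper bound |
| D | Lower bounds under Bellman convexity |
| E, F | Upper and lower bounds when only $Q^\star$ is convex |
| G | Convex-program formulations |

## B Literature Review

**Continuous and convex MDPs.** The closest work is Anonymous (2026). We take from it the model, proximal anchors, convex action extraction and raised-cap hard functions. Lemma C.2 is essentially its one-step result, reproved for completeness. Maran et al. (2024) obtain rates from smoothness. Ju and Lan (2023) bound iteration counts for discounted convex programs with a given model. Bonito et al. (2026) show that fixed sampling sites yield only the Lipschitz rate for uniform recovery of convex functions.

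**Finite MDPs and linear programming.** Sharp discount dependence is known for finite MDPs (Agarwal et al., 2020; Zurek and Chen, 2026). Stochastic play on the Bellman Lagrangian appears in Chen and Wang (2016), Jin and Sidford (2020), and Neu and Okolo (2023). Lemma C.4 combines a multiscale form of constraint sampling (de Farias and Van Roy, 2004) with the leave-one-out argument of Agarwal et al. (2020).

**Bandit convex optimization.** We use the optimizer of Fokkema et al. (2024). Exploratory distributions for convex functions were developed by Bubeck and Eldan (2016). Choosing a query law and an estimator jointly, with feasibility proved by minimax duality, is exploration by optimisation (Lattimore and Szepesvári, 2020; Lattimore and György, 2021). We derive our exploratory distribution from an algorithm's average queries, a device also used in the lower bounds of Foster et al. (2021).

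**Realizability without closure.** Linear realizability of $Q^\star$ can be exponentially hard (Weisz et al., 2021). Section E relies on the stability of nonexpansive approximation (Gordon, 1995). Its maximum-volume simplex plays the role of a barycentric spanner (Awerbuch and Kleinberg, 2008).

## C Proof of Theorem 3.1

Write $d=d_s$ and $|\cdot|$ for the Euclidean norm. In this section $\widetilde O$ also hides constants depending on $d$. All minimizers are selected measurably.

Divide distances by $D$ and costs by $\kappa$, and rescale the classes of Section 2 accordingly. Then $\operatorname{diam}\mathcal X=1$, and $L$-Lipschitz functions become $\Lambda$-Lipschitz, where $\Lambda=1/(1+L_A)$. Fix $x_0=(s_0,a_0)\in\mathcal X$ and put $v^\circ=v-v(s_0)$.

Let $\mathcal F$ be the class of convex $\Lambda$-Lipschitz $f$ on $\mathcal X$ with $|f(x_0)|\le1$. It is convex, compact in the sup norm, and bounded by $2$. For any convex $\Lambda$-Lipschitz $f$, the function $g_f(s)=\min_af(s,a)$ is convex and $1$-Lipschitz.

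*Centers of radius $r$* means an $r$-net $(u_j)$ of $\mathcal S+\{y:|y|\le1\}$, chosen inside that set, with at most $(1+4/r)^d$ points. Thus $|s-u_j|\le2$ on $\mathcal S$. For every $\bar s\in\mathcal S$ and $|y|\le1$, some center equals $\bar s+y+e$ with $|e|\le r$. For that center,

$$\tfrac12|s-u_j|^2=-\langle y,s\rangle+\tfrac12|s-\bar s-e|^2+\text{const}.\tag{2}$$

Besides the minimax theorem and standard concentration inequalities, we use two published results.

- **Optimization** (Fokkema et al., 2024, Theorem 2). For a fixed convex loss into $[0,1]$ on a convex body in $\mathbb R^p$, observed with conditionally centered bounded noise, regret $p^2\sqrt n\operatorname{polylog}(n,p,1/\delta)$ is attainable with probability $1-\delta$. Averaging the queries gives an $\alpha$-minimizer from $\widetilde O(p^4\alpha^{-2})$ samples. We apply this in the affine hull of $\mathcal X$.
- **Entropy** (Bronshtein, 1976; Guntuboyina and Sen, 2013). Convex functions on a fixed $d$-dimensional cube, with fixed bounds on their values and Lipschitz constants, have sup-norm $\alpha$-nets of log-size $O(\alpha^{-d/2})$.

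A convex $1$-Lipschitz $v$ on $\mathcal S$ extends to such a function on $\mathbb R^d$ by $s\mapsto\min_{s'\in\mathcal S}\{v(s')+|s-s'|\}$. Hence the entropy bound applies on $\mathcal S$, and $v$ has a subgradient of norm at most one at every point.

**Lemma C.1 (Value class and envelope).** *Under Assumption 2.1 or 2.2, there is a known compact convex class $\mathcal V\ni V^\star$ of convex $1$-Lipschitz functions $\mathcal S\to[0,H]$ such that $F_{v^\circ}\in\mathcal F$ and $|C+\gamma v^\circ(S')|\le1$ for all $v\in\mathcal V$. For any anchors $x_i=(s_i,a_i)$, $i\le I$, there is a map $\operatorname{Env}:[0,\infty)^I\to\mathcal V$ such that:*

1. *$\operatorname{Env}$ is nonexpansive in the sup norm, and $\operatorname{Env}(t)(s_i)\le t_i$.*
2. *If $v\in\mathcal V$ and $F_v(x_i)\le t_i$ for all $i$, then $\mathcal Bv\le\operatorname{Env}(t)$.*

**Lemma C.2 (One-step recovery, after Anonymous, 2026).** *For anchors $x_i$ and real labels $t_i$, define*

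$$U_t(s)=\min_{\theta\ge0,\ \sum_i\theta_i=1}\Big\{\sum_i\theta_it_i+\Big|s-\sum_i\theta_is_i\Big|\Big\}.$$

1. *Let $f$ be convex and $\Lambda$-Lipschitz, with $t_i\ge f(x_i)$. Suppose that for every $|y|\le1$,*
$$\min_i\{t_i-\langle y,s_i\rangle\}\le\min_{(s,a)\in\mathcal X}\{f(s,a)-\langle y,s\rangle\}+\alpha.$$
*Then the labeled anchors determine a policy $\pi$ with $g_f(s)\le f(s,\pi(s))\le U_t(s)\le g_f(s)+\alpha$ for all $s$.*
2. *For $f\in\mathcal F$ and $\alpha\le1$, such labeled anchors can be found with probability $1-\delta$ from a fixed budget of $\widetilde O(p^4\alpha^{-2-d/2})$ unbiased evaluations of $f$ with values in $[-4,4]$.*

**Lemma C.3 (Primal–dual game).** *Let $\rho$ be a known finitely supported distribution on $\mathcal S$, and let $\eta\in(0,1)$. From $\widetilde O(p^5\eta^{-2-d/2})$ samples one can compute a function $\underline v$ and a distribution $\mu$ on $\mathcal X$ such that, with probability $1-\delta$, $\underline v\le V^\star$ and*

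$$(1-\gamma)\rho(v-\underline v)\le\mu(v-F_v)+31\eta\qquad\text{for all }v\in\mathcal V.$$

**Lemma C.4 (Sampled supersolution).** *Let $\mu$ be a known distribution on $\mathcal X$, and let $\eta\in(0,1)$. From $\widetilde O(\eta^{-2-d/2})$ samples one can compute $\widehat v\in\mathcal V$ such that, with probability $1-\delta$,*

$$\mathcal B\widehat v\le\widehat v,\qquad \mu(\widehat v-F_{\widehat v})\le12\eta.$$

We now prove the theorem. Choose $|G|\le(3/\eta)^d$. There are $O(1+\log|G|)$ subroutine calls, including the one in Step 3. Divide $\delta$ equally among them, use fresh samples in each, and work on the event that all succeed.

**Step 1: Certify every net point.** Since $\mathcal B\widehat v_k\le\widehat v_k$, we have $\widehat v_k\ge V^\star\ge\underline v_k$. By Lemmas C.3 and C.4, the average of $\widehat v_k-\underline v_k$ over $G_k$ is at most $43H\eta$. Markov's inequality gives $|G_{k+1}|\le|G_k|/2$, so every point is eventually removed.

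Put $w=\min_k\widehat v_k$. On $G$ we have $w-\max_k\underline v_k\le86H\eta$. Both $w$ and $V^\star$ are $1$-Lipschitz, so

$$V^\star\le w\le V^\star+88H\eta\quad\text{on }\mathcal S.$$

**Step 2: Bound the policy loss.** The policy $\pi_k$ comes from Lemma C.2 applied to $F_{\widehat v_k^\circ}$ with accuracy $\eta$. For $k=k(s)$,

$$F_w(s,\widehat\pi(s))\le F_{\widehat v_k}(s,\pi_k(s))\le(\mathcal B\widehat v_k)(s)+\eta\le w(s)+\eta.$$

Iterating gives $V^{\widehat\pi}\le w+H\eta\le V^\star+89H\eta$. In the original units the loss is at most $89\kappa H\eta\le\varepsilon$. Summing the subroutine budgets gives (1).

**Step 3: Recover $Q^\star$.** Choose $v\in\mathcal V$ with $\max_k\underline v_k\le v\le w$ on $G$. One exists because $V^\star$ qualifies. Then

$$\|F_v-Q^\star\|_\infty\le\|v-V^\star\|_\infty\le88H\eta\le\varepsilon/(2\kappa).$$

Apply Lemma C.2 to $F_{v^\circ}$ at accuracy $\min\{1,\varepsilon/(2\kappa)\}$, treating $\mathcal X$ as a $p$-dimensional state space with a single action. Adding $\gamma v(s_0)$ to the output gives $\widehat Q$ with the stated error and cost. ∎

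### C.1 Proof of Lemma C.1

Under Assumption 2.2, take $\mathcal V=\mathcal V_{L_V}$, and let $\operatorname{Env}(t)$ be the pointwise supremum of all $v\in\mathcal V$ with $v(s_i)\le t_i$ for every $i$. This family contains zero, and its supremum belongs to it. If $v$ is feasible for $t$, then $(v-\|t-t'\|_\infty)_+$ is feasible for $t'$. This proves nonexpansiveness. In part 2, $\mathcal Bv$ is itself feasible.

Under Assumption 2.1, let $\mathcal V$ be the closed convex hull of $\{g_Q:Q\in\mathcal Q_L\}$. Since $v\mapsto F_v$ is affine and continuous, $F_v\in\mathcal Q_L$ for every $v\in\mathcal V$. Let $Q_t$ be the largest member of $\mathcal Q_L$ with $Q_t(x_i)\le t_i$ for every $i$, and set $\operatorname{Env}(t)=g_{Q_t}$. Part 1 follows as before. In part 2 we have $F_v\le Q_t$, and minimizing over actions proves the claim.

In both cases, value iteration from zero shows $V^\star\in\mathcal V$, and Arzelà–Ascoli gives compactness. The normalization gives $C\le1/\kappa$ and makes each $v\in\mathcal V$ Lipschitz with constant $(\kappa-1)/\kappa$. The remaining claims follow. ∎

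### C.2 Proof of Lemma C.2

By the minimax theorem,

$$U_t(s)=\max_{|y|\le1}\min_i\{t_i+\langle y,s-s_i\rangle\}\le g_f(s)+\alpha.$$

Let $\theta$ attain $U_t(s)$ and put $(\bar s,\bar a)=\sum_i\theta_ix_i\in\mathcal X$. Define $\pi(s)$ as the projection of $\bar a$ onto $\mathcal A(s)$. Then $|\pi(s)-\bar a|\le L_A|s-\bar s|$, so

$$f(s,\pi(s))\le f(\bar s,\bar a)+|s-\bar s|\le U_t(s).$$

For part 2, take centers of radius $r=\sqrt{\alpha/3}$. For each center, use the optimizer to find an $r^2$-minimizer $x_j$ of $f(s,a)+\frac12|s-u_j|^2$. Use fresh evaluations to obtain $t_j\in[f(x_j),f(x_j)+r^2]$. With a union bound, each center costs $\widetilde O(p^4\alpha^{-2})$ evaluations.

Given $y$, let $(\bar s,\bar a)$ minimize $f-\langle y,s\rangle$, and choose $j$ as in (2). Comparing the proximal objective at $x_j$ and at $(\bar s,\bar a)$ gives

$$f(x_j)-\langle y,s_j\rangle\le f(\bar s,\bar a)-\langle y,\bar s\rangle+r^2/2+r^2.$$

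Including the label error, the hypothesis of part 1 holds with $5r^2/2\le\alpha$. ∎

### C.3 Proof of Lemma C.3

We construct a one-sample estimator, bound the regret of each player, and then extract $\underline v$. Let $\mathcal W=\{v^\circ:v\in\mathcal V\}$. Let $\mathcal D=\{\eta,2\eta,4\eta,\dots\}\cap(0,1]$ and $J=|\mathcal D|$. Write $\|f\|_\nu^2=\nu(f^2)$.

**Step 1: Construct exploratory distributions.** Choose $K_0\ge1$ with $K_0=\widetilde O(p^4\eta^{-d/2})$ so that, for every $\alpha\in\mathcal D$, Lemma C.2 with failure probability $1/8$ uses at most $K_0\alpha^{-2}$ queries. Fix $h\in\mathcal F$. Let $\nu_\alpha$ be the average law of those queries when the observations take values $\pm4$ with mean $h$.

Suppose $f\in\mathcal F$ and $\|g_f-g_h\|_\infty>\alpha$. The output events $\{g_h\le U_t\le g_h+\alpha\}$ and $\{g_f\le U_t\le g_f+\alpha\}$ are disjoint. The runs with means $h$ and $f$ therefore have total variation distance at least $3/4$. By Pinsker's inequality, their KL divergence is at least one.

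The probabilities of observing $+4$ lie in $[1/4,3/4]$, so a query at $x$ contributes at most $(f(x)-h(x))^2$ to this divergence. The chain rule gives

$$\alpha^2\le K_0\|f-h\|_{\nu_\alpha}^2.$$

Every $z\in(\eta,4]$ admits $\alpha\in\mathcal D$ with $z/8\le\alpha<z$. Put $K=64JK_0$, and let $\nu$ be the average of the $\nu_\alpha$. Then $\|g_f-g_h\|_\infty\le\eta+\sqrt K\|f-h\|_\nu$ for every $f\in\mathcal F$.

Fix an $(\eta/\sqrt K)$-net $Z\ni x_0$ of $\mathcal X$, with $\log|Z|=\widetilde O(p)$. Round $\nu$ to a distribution $\nu^h$ on $Z$. Since $f-h$ is $2$-Lipschitz,

$$\|g_f-g_h\|_\infty\le3\eta+\sqrt K\,\|f-h\|_{\nu^h}\qquad(f\in\mathcal F).\tag{3}$$

This construction uses no samples from the MDP.

**Step 2: Obtain one design for all targets.** Fix a distribution $q$ on $Z$ and $v\in\mathcal W$. We claim that there are distributions $\nu,\mu$ on $Z$ and affine functionals

$$A_z(f)=b_z+\sum_{x\in Z}\omega_z(x)f(x),\qquad z\in Z,$$

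such that, for all $z\in Z$ and $f\in\mathcal F$,

$$|b_z|\le4\sqrt K,\qquad\sum_x\frac{\omega_z(x)^2}{\nu(x)}\le K,\qquad A_z(f)\le f(z)+3\eta,\tag{4}$$

$$\mu(f-v)\le\sum_zq(z)\{A_z(f)-v(z)\}+3\eta.\tag{5}$$

Here $\omega_z(x)$ must vanish when $\nu(x)=0$, and $0/0=0$.

First fix $h\in\mathcal F$ and $z=(s,a)\in Z$. Since $f(z)\ge g_f(s)$, (3) gives

$$\min_{f\in\mathcal F}\ \max_{\|w\|_{\nu^h}\le\sqrt K}\big\{f(z)-\nu^h(w(f-h))\big\}\ge g_h(s)-3\eta.$$

By the minimax theorem, a single $w_z$ works for all $f$. The functionals

$$A^h_z(f)=g_h(s)+\nu^h(w_z(f-h))$$

therefore satisfy (4) with $\nu=\nu^h$ and $\omega_z=w_z\nu^h$. Indeed, their constant terms are at most $2+2\sqrt K$ in absolute value. Also, $A_z^h(h)=g_h(s)$.

Define $\mu^h$ by drawing $(s,a)\sim q$, replacing $a$ with a minimizer of $h(s,\cdot)$, and rounding to $Z$. The continuous affine functional

$$\Phi_h(f)=\mu^h(f-v)-\sum_zq(z)\{A^h_z(f)-v(z)\}$$

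satisfies $\Phi_h(h)\le2\eta$. The open sets $\{f:\Phi_h(f)<3\eta\}$ thus cover the compact set $\mathcal F$.

Take a finite subcover. A second application of the minimax theorem gives a convex combination of the corresponding $\Phi_h$ that is at most $3\eta$ on all of $\mathcal F$. The same combination of the tuples $(\nu^h,\mu^h,b^h,\omega^h)$ satisfies (5). It also satisfies (4), because $(\omega,\nu)\mapsto\omega^2/\nu$ is jointly convex. This proves the claim.

**Step 3: Define the game.** Let $G$ be an $\eta$-net of $\mathcal S$, and take $M=O(\eta^{-d/2})$ centers of radius $\sqrt\eta$. For $v\in\mathcal W$, define the discrete Moreau envelopes and the regularizer

$$e_j(v)=\min_{s\in G}\{v(s)+\tfrac12|s-u_j|^2\}\in[-1,3],\qquad R(v)=\sum_{j=1}^M(3-e_j(v))^2.$$

Set $\sigma^2=54K$ and $\lambda=\eta/(10\sigma^2)$. Start with $q_1$ uniform on $Z$. In round $n=1,\dots,T$:

1. Let $v_n$ minimize $\mathcal J_n=R-\eta\sum_{i<n}\ell_i$ over $\mathcal W$.
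2. Solve (4)–(5) for $(q_n,v_n)$, obtaining $\nu_n,\mu_n,b,\omega$.
3. Query $x\sim\nu_n$, and set
$$\xi_n(z)=b_z+\frac{\omega_z(x)}{\nu_n(x)}\big(C+\gamma v_n(S')\big)-v_n(z).$$
Let $\widetilde\xi_n$ be its truncation to $[-1/(2\lambda),1/(2\lambda)]$, and update $q_{n+1}\propto q_ne^{-\lambda\widetilde\xi_n}$.
4. Independently query $(s_n,a_n)\sim\mu_n$, and define
$$\ell_n(v)=(1-\gamma)\rho(v)+C_n+\gamma v(S_n')-v(s_n).$$

Take $T=\widetilde O(p^5\eta^{-2-d/2})$ large enough for the requirements below. Let $\bar v$ and $\bar\mu$ be the averages of $v_n$ and $\mu_n$.

**Step 4: Bound the distribution player's regret.** Write $\mathbb E_n$ for expectation given the history before round $n$. Put

$$m_n(z)=\mathbb E_n\xi_n(z)=A_z(F_{v_n})-v_n(z),$$

where $A_z$ is the functional of round $n$. By (4), $\mathbb E_n\xi_n(z)^2\le3(16K+K+1)\le\sigma^2$. Truncation changes the mean by at most $\lambda\sigma^2/2$, because $(|u|-c)_+\le u^2/(4c)$.

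Use $e^u\le1+u+u^2$ for $|u|\le1$ to obtain

$$\mathbb E_n\frac{q_n(z)}{q_{n+1}(z)}=\mathbb E_n\sum_{z'}q_n(z')e^{\lambda(\widetilde\xi_n(z)-\widetilde\xi_n(z'))}\le e^{-\lambda(q_n(m_n)-m_n(z))+5\lambda^2\sigma^2}.$$

Consequently

$$q_{n+1}(z)^{-1}\exp\Big(\lambda\sum_{i\le n}\{q_i(m_i)-m_i(z)\}-5\lambda^2\sigma^2n\Big)$$

is a nonnegative supermartingale with initial value $|Z|$. Apply Markov's inequality, use $q_{T+1}(z)\le1$, and take a union bound. For $T\ge20\sigma^2\eta^{-2}\log(3|Z|^2/\delta)$, with probability $1-\delta/3$,

$$\frac1T\sum_n\{q_n(m_n)-m_n(z)\}\le\eta\qquad(z\in Z).$$

By (5), $\mu_n(F_{v_n}-v_n)\le q_n(m_n)+3\eta$. By (4), $m_n\le F_{v_n}-v_n+3\eta$ on $Z$. Passing from $Z$ to $\mathcal X$ costs at most $2\eta$. Hence

$$\frac1T\sum_n\mathcal L(v_n,\mu_n)\le(1-\gamma)\rho(\bar v)+m+9\eta,\qquad m:=\min_{\mathcal S}(\mathcal B\bar v-\bar v).\tag{6}$$

**Step 5: Bound the value player's regret.** Put $\mathsf d(v,v')=\max_j|e_j(v)-e_j(v')|$. For $s\in G$, choose a subgradient $y$ of $v$ at $s$ with $|y|\le1$. Apply (2) with $\bar s=s$ to obtain a center for which

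$$e_j(v)\ge v(s)+\tfrac12|s-u_j|^2-\eta/2.$$

Also $e_j(v')\le v'(s)+\frac12|s-u_j|^2$. By symmetry and the net property,

$$\|v-v'\|_\infty\le\mathsf d(v,v')+3\eta.\tag{7}$$

Each $e_j$ is concave, and $u\mapsto(3-u)^2$ is decreasing for $u\le3$. Therefore

$$R((1-\theta)v+\theta v')\le(1-\theta)R(v)+\theta R(v')-\theta(1-\theta)\mathsf d(v,v')^2.$$

The $\ell_n$ are affine, so letting $\theta\downarrow0$ gives $\mathcal J_n(v)\ge\mathcal J_n(v_n)+\mathsf d(v,v_n)^2$.

Apply this to $\mathcal J_n$ at $v_{n+1}$ and to $\mathcal J_{n+1}$ at $v_n$, and add. Each $\ell_n$ is $2$-Lipschitz in the sup norm, so for $\mathsf d=\mathsf d(v_n,v_{n+1})$, (7) gives

$$2\mathsf d^2\le\eta\{\ell_n(v_{n+1})-\ell_n(v_n)\}\le2\eta(\mathsf d+3\eta).$$

Thus $\mathsf d\le3\eta$ and $\ell_n(v_{n+1})-\ell_n(v_n)\le12\eta$.

Next, $\mathcal J_{n+1}(v_{n+1})\ge\mathcal J_n(v_n)-\eta\ell_n(v_{n+1})$. Summing, and using $0\le R\le16M$, gives $\sum_n\{\ell_n(v)-\ell_n(v_{n+1})\}\le16M/\eta$ for every $v\in\mathcal W$. For $T\ge16M\eta^{-2}$, therefore,

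$$\frac1T\sum_n\{\ell_n(v)-\ell_n(v_n)\}\le13\eta\qquad(v\in\mathcal W).$$

We have $\mathbb E_n\ell_n(v)=\mathcal L(v,\mu_n)$ and $|\ell_n(v)|\le3$. Apply Azuma's inequality to the played sequence and to each member of an $\eta$-net of $\mathcal W$. By the entropy bound, $T\ge C_d\eta^{-2}(\eta^{-d/2}+\log(1/\delta))$ makes all these average deviations at most $\eta$, with probability $1-\delta/3$. The average deviation is then at most $5\eta$ for every $v\in\mathcal W$. Combining with (6),

$$\mathcal L(v,\bar\mu)\le(1-\gamma)\rho(\bar v)+m+28\eta.\tag{8}$$

By shift invariance, (8) also holds for all $v\in\mathcal V$.

**Step 6: Extract the lower bound.** Apply Lemma C.2 to $F_{\bar v}$ with accuracy $\eta$ and failure probability $\delta/3$. Since $\mathcal B\bar v-\bar v$ is $2$-Lipschitz,

$$\widehat m:=\min_G(U_t-\bar v)-3\eta\in[m-3\eta,m].$$

Set $\underline v=\bar v+H\widehat m$. Then $\mathcal B\underline v\ge\bar v+\widehat m+\gamma H\widehat m=\underline v$, so $\underline v\le V^\star$. By (8), $\mathcal L(v,\bar\mu)\le(1-\gamma)\rho(\underline v)+31\eta$. This is the claim with $\mu=\bar\mu$. ∎

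### C.4 Proof of Lemma C.4

**Step 1: Sample at several accuracies.** Use $\mathcal D$ and $J$ as above. For $\alpha\in\mathcal D$, let $\mathcal N_\alpha$ be an $\alpha$-net of $\mathcal V$. Covering the additive constant separately gives $\log|\mathcal N_\alpha|=\widetilde O(\alpha^{-d/2})$. Only this size bound is needed by the algorithm. Draw

$$\big\lceil(J\alpha/\eta)\log(2J|\mathcal N_\alpha|/\delta)\big\rceil$$

independent anchors of level $\alpha$ from $\mu$.

Let $I$ be the total number of anchors, and let $\alpha_i$ be the level of $x_i$. Take $\lceil8\alpha_i^{-2}\log(36IH/(\eta\delta))\rceil$ fresh samples at $x_i$. The total cost is

$$\widetilde O\Big(\eta^{-1}\sum_{\alpha\in\mathcal D}\alpha^{-1-d/2}\Big)=\widetilde O(\eta^{-2-d/2}).$$

Let $\widehat F_i(v)$ be the empirical mean of $C+\gamma v(S')$ at $x_i$, and put $t_i(v)=\widehat F_i(v)+\alpha_i\in[0,H+1]$. The map $v\mapsto\operatorname{Env}(t(v))$ is a $\gamma$-contraction of $\mathcal V$. Let $\widehat v$ be its fixed point.

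**Step 2: Control the labels at the fixed point.** Condition on the anchors. Let $v^{i,u}$ be the fixed point obtained by replacing label $i$ with the constant $u\in[0,H+1]$. It is independent of the samples at anchor $i$. Nonexpansiveness gives

$$\|v^{i,u}-v^{i,u'}\|_\infty\le\max\{|u-u'|,\ \gamma\|v^{i,u}-v^{i,u'}\|_\infty\},$$

so $u\mapsto v^{i,u}$ is $1$-Lipschitz. Moreover, $\widehat v=v^{i,u}$ for $u=t_i(\widehat v)$.

Take an $(\eta/4)$-net of $[0,H+1]$ with at most $9H/\eta$ points. For each fixed $v\in\mathcal V$, the observations lie in an interval of length two. By Hoeffding's inequality, with probability $1-\delta/2$,

$$|\widehat F_i(v^{i,u})-F_{v^{i,u}}(x_i)|\le\alpha_i/2$$

for all $i$ and all net points $u$. This error is $2$-Lipschitz in the value function, so at $\widehat v$ it is at most $\alpha_i/2+\eta/2\le\alpha_i$. Thus

$$F_{\widehat v}(x_i)\le t_i(\widehat v)\le F_{\widehat v}(x_i)+2\alpha_i.$$

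Lemma C.1 now gives $\mathcal B\widehat v\le\widehat v$. With $\varphi_v=v-F_v$, it also gives $\varphi_{\widehat v}(x_i)\le2\alpha_i$.

**Step 3: Pass from the anchors to $\mu$.** By the anchor counts and a union bound, the following holds with probability $1-\delta/2$. For every $\alpha\in\mathcal D$ and $v\in\mathcal N_\alpha$, if $\mu\{\varphi_v>4\alpha\}>\eta/(J\alpha)$, then this set contains an anchor of level $\alpha$.

Choose $v\in\mathcal N_\alpha$ within $\alpha$ of $\widehat v$. Then $\|\varphi_v-\varphi_{\widehat v}\|_\infty\le2\alpha$, so $\varphi_v\le4\alpha$ at all anchors of that level. It follows that

$$\mu\{\varphi_{\widehat v}>6\alpha\}\le\eta/(J\alpha).$$

Finally, $\varphi_{\widehat v}\le\max\widehat v-\gamma\min\widehat v\le2$. Integrating the tail over the intervals $[6\alpha,12\alpha]$ yields

$$\mu(\varphi_{\widehat v})\le6\eta+\sum_{\alpha\in\mathcal D}6\alpha\cdot\frac{\eta}{J\alpha}=12\eta.\qquad∎$$

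## D Proof of Theorem 3.2

We use the original units and write $d=d_s$. The costs are variants of the raised caps of Anonymous (2026). We replace that paper's self-loops with resets, which keeps the Lipschitz constants bounded.

**Step 1: Construct the family.** For $r\le1$, choose $m\ge r^{-d}$ states $s_j$ at mutual distance at least $2r$. For $\theta\in\{\pm1\}^m$, set

$$f_\theta(s,a)=|s|^2+a_1^2+\sum_j\big(r^2-|s-s_j|^2-(a_1-\theta_jr/2)^2\big)_+.$$

The caps are positive on disjoint sets. Thus $f_\theta$ is the maximum of $|s|^2+a_1^2$ and $m$ affine functions, and it is convex and $2\sqrt{d+1}$-Lipschitz.

Let the cost be Bernoulli with mean $1/4+\beta f_\theta\in[1/4,3/4]$, where $\beta=1/(2d+4)$. Independently, let the next state be uniform on $\{s_j\}$. Every Bellman target is the mean cost plus a constant. Both assumptions therefore hold with $L=L_V=1$.

**Step 2: Relate signs to policy loss.** We have

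$$f_\theta(s_j,a)-|s_j|^2=\max\{a_1^2,\ \theta_jra_1+3r^2/4\}.$$

Its minimum is $r^2/4$, and it is at least $3r^2/4$ when $\theta_ja_1\ge0$. Let $\mathsf e=m^{-1}\sum_j\widehat\pi(\theta_ja_1\ge0\mid s_j)$. Starting from a uniform center, the state is uniform at every time. Hence

$$\|V^{\widehat\pi}-V^\star\|_\infty\ge H\beta r^2\mathsf e/2.$$

**Step 3: Bound the information.** Let $N$ be the budget, and let $N_j$ count queries with $|s-s_j|<r$. The KL divergence between the data laws under $\theta$ and under $\theta$ with sign $j$ flipped is at most $r^4\mathbb E_\theta N_j$. Average over uniform $\theta$ and use $\sum_jN_j\le N$. Pinsker's and Jensen's inequalities give the Assouad bound (Tsybakov, 2009)

$$\mathbb E\,\mathsf e\ge\tfrac12\Big(1-\sqrt{r^4N/(2m)}\Big).$$

If $N\le2m/(25r^4)$, this is at least $2/5$. Since $\mathsf e\le1$, we get $\mathbb P(\mathsf e>1/10)\ge1/3$. Taking $r^2=20\varepsilon/(\beta H)$ proves part 1.

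**Step 4: Treat $Q^\star$ recovery.** Choose $2r$-separated points $x_0,\dots,x_m\in\mathcal X$ with $m\ge r^{-p}/2$. Use $\beta=1/(2p+4)$, a fixed next state, and

$$f_\theta(x)=|x|^2+\sum_{j\ge1:\,\theta_j=1}(r^2-|x-x_j|^2)_+.$$

The assumptions hold as before, and $Q^\star$ equals $\beta f_\theta$ plus a constant. If $\beta r^2=5\varepsilon$, an $\varepsilon$-accurate estimate recovers every sign from the differences $\widehat Q(x_j)-\widehat Q(x_0)$. The argument of Step 3 shows that this fails with probability at least $1/3$ when $N\le2m/(25r^4)$. This proves part 2. ∎

## E Proof of Theorem 4.1

Use the normalization of Section C. Then $Q^\star$ is convex and $\Lambda$-Lipschitz, and $V^\star=g_{Q^\star}$ is $1$-Lipschitz. Here $\widetilde O$ also hides constants depending on $p$. Each random step below fails with an arbitrarily small prescribed probability at logarithmic cost, so a union bound makes the total at most $\delta$.

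**Lemma E.1 (Anchors from biased evaluations).** *Let $f$ be convex and $\Lambda$-Lipschitz, and let $0<\alpha\le\Delta$. From $\widetilde O(1+\Delta^{-d/2})$ evaluations of $f$ with arbitrary errors of size at most $2\Delta$, one can construct $\widetilde O((1+\Delta^{-d/2})(\Delta/\alpha)^p)$ anchors. With probability $1-\delta$, for every $|y|\le1$, some anchor minimizes $f-\langle y,s\rangle$ to within $2\alpha$.*

**Step 1: Halve the value error.** Suppose $v$ is $1$-Lipschitz and $\|v-V^\star\|_\infty\le\Delta$. Initially, take $v=0$ and $\Delta=H$. The labels $C+\gamma v(S')$ lie in an interval of length two. Averaging $\widetilde O(1+\Delta^{-2})$ of them therefore evaluates $Q^\star$ within $2\Delta$.

Apply Lemma E.1 to $Q^\star$ with $\alpha=\Delta/(8H)$. Take $\widetilde O(\alpha^{-2})$ fresh samples at each anchor, and define $\widehat F_i$ as in Section C.4. Hoeffding's inequality for the fixed function $V^\star$ gives $|\widehat F_i(V^\star)-Q^\star(x_i)|\le\alpha$.

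Put $t_i(w)=\widehat F_i(w)+\alpha$. By part 1 of Lemma C.2,

$$V^\star\le U_{t(V^\star)}\le V^\star+4\alpha.$$

The map $w\mapsto U_{t(w)}$ is a $\gamma$-contraction on continuous functions. Its fixed point $v'$ is $1$-Lipschitz and satisfies $\|v'-V^\star\|_\infty\le4H\alpha=\Delta/2$. This phase uses $\widetilde O(H^{p+2}\min\{1,\Delta\}^{-2-d/2})$ samples.

**Step 2: Extract a policy.** The computable labels $t_i(v')+\Delta/2$ lie in $[Q^\star(x_i),Q^\star(x_i)+2\alpha+\Delta]$. Lemma C.2 gives a policy with

$$Q^\star(s,\widehat\pi(s))\le V^\star(s)+4\alpha+\Delta\le V^\star(s)+2\Delta.$$

Its loss is at most $2H\Delta$. Stop after the first phase with $\Delta\le\varepsilon/(2\kappa H)$. There are logarithmically many phases, which proves the policy bound.

**Step 3: Recover $Q^\star$.** Run phases only until $\|v-V^\star\|_\infty\le\Delta:=\varepsilon/(6\kappa)$. Treat $\mathcal X$ as a state space with a single action, and apply Lemma E.1 with $\alpha=\Delta$. This gives $\widetilde O(\Delta^{-p/2})$ anchors.

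Label each anchor by a $2\Delta$-accurate evaluation plus $2\Delta$. Lemma C.2 gives $Q^\star\le U_t\le Q^\star+6\Delta$. This last stage costs $\widetilde O(\Delta^{-2-p/2})$ samples. ∎

### E.1 Proof of Lemma E.1

We measure volume in the affine hull of $\mathcal X$. A smaller dimension only improves the bounds, so assume it is $p$. Take centers of radius $\sqrt\Delta$. For one center, put

$$\Psi=f+\tfrac12|s-u_j|^2,\qquad\mathcal K(h)=\{x\in\mathcal X:\Psi(x)\le\min\Psi+h\}.$$

Convexity gives $\operatorname{vol}\mathcal K(\theta h)\ge\theta^p\operatorname{vol}\mathcal K(h)$ for $\theta\in(0,1]$.

**Step 1: Enclose each level set.** We maintain a known set $P$ with $\mathcal K(h)\subseteq P\subseteq\mathcal X$ and $\operatorname{vol}P\le C_1\operatorname{vol}\mathcal K(h)$. The constant $C_1$, specified below, depends only on $p$. Start with $P=\mathcal X$ and the smallest $h=2^k\Delta\ge4$ with $k\ge0$. Then $\mathcal K(h)=\mathcal X$.

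Suppose $h\ge32\Delta$, so evaluation errors are at most $h/16$. By John's theorem, $\mathcal K(h/8)$ contains an ellipsoid of relative volume at least $p^{-p}$. Identify the ellipsoid with a ball and take small neighborhoods of the vertices of a fixed interior simplex. This gives $p+1$ subsets, each of volume at least $c_p\operatorname{vol}\mathcal K(h/8)$, such that any choice of one point from each spans a simplex of at least that volume.

Draw $\widetilde O(1)$ uniform points from $P$ and evaluate them. With high probability, they hit all these subsets and also $\mathcal K(h/16)$. Accept the points whose measured value is within $h/4$ of the smallest measured value. That smallest value lies in $\min\Psi+[-h/16,h/8]$. Hence every sampled point of $\mathcal K(h/8)$ is accepted, and every accepted point lies in $\mathcal K(h/2)$.

Let $\Sigma$ be a largest simplex on accepted points. Then

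$$\Sigma\subseteq\mathcal K(h/2),\qquad\operatorname{vol}\Sigma\ge c\operatorname{vol}\mathcal K(h/2),\qquad c=4^{-p}c_p.$$

The absolute value of a barycentric coordinate is a ratio of simplex volumes. Every point of $\mathcal K(h/2)$ therefore has all coordinates relative to $\Sigma$ in $[-1/c,1/c]$. Let the new $P$ consist of the points of $\mathcal X$ with this property. Its volume is at most $p!(2/c)^p\operatorname{vol}\Sigma$. This restores the invariant at level $h/2$ with $C_1=p!(2/c)^p$.

At termination, $\Delta\le h\le16\Delta$. Thus $P\supseteq\mathcal K(\Delta)$ and $\operatorname{vol}P\le16^pC_1\operatorname{vol}\mathcal K(\Delta)$.

**Step 2: Sample the anchors.** For each center, draw $\widetilde O((\Delta/\alpha)^p)$ uniform points from its final set $P$. Fix $|y|\le1$, let $\bar x$ minimize $f-\langle y,s\rangle$, and let $\psi_y\ge0$ be the excess over this minimum.

For the center supplied by (2), we have $\Psi=\psi_y+\frac12|s-\bar s-e|^2+\text{const}$ with $|e|^2\le\Delta$. Hence $\bar x\in\mathcal K(\Delta)$, and $\psi_y\le3\Delta/2$ on $\mathcal K(\Delta)$. By convexity, $\psi_y\le\alpha$ on

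$$\bar x+\frac{\alpha}{2\Delta}\big(\mathcal K(\Delta)-\bar x\big).$$

This set occupies at least a fraction $(\alpha/(32\Delta))^p/C_1$ of $P$. A union bound shows that it contains an anchor for every $y$ in an $\alpha$-net of the unit ball. Finally, $\psi_y\le\psi_{y'}+|y-y'|$ because $\operatorname{diam}\mathcal S\le1$. This extends the conclusion to all slopes with error $2\alpha$. ∎

## F Proof of Theorem 4.2

We use the original units. Only the first $d=d_s$ action coordinates matter, and $a$ denotes those coordinates. Assume $H\ge4$ and put $\tau=2/\sqrt H$. The next state $y$ is the projection of $s+\tau a$ onto $\mathcal S$.

**Step 1: Construct a narrow cost reduction.** For $R\le1/2$ and $\theta\in[-1/2,1/2]^d$, define

$$w(z)=\tfrac14(R-|z-\theta|)_+^2,\qquad e(s)=\max_{a\in[-1,1]^d}\{w(s+\tau a)-|a|^2\},\qquad b=w-\gamma e.$$

Taking $a=0$ gives $e\ge w$. With $u=(R-|s-\theta|)_+$,

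$$e(s)\le\tfrac14\max_{t\ge0}\{(u+t)^2-Ht^2\}=\frac{u^2}{4\gamma}=\frac{w(s)}{\gamma}.$$

The maximizing step length is $t=u/(H-1)$. If $|s-\theta|\ge R/H$, then $t\le R/H$. A step of this length toward $\theta$ is feasible and does not overshoot, so equality holds. Therefore $0\le b\le R^2/(4H)$, and $b$ vanishes outside the open ball $O_\theta$ of radius $R/H$ about $\theta$.

**Step 2: Verify convexity of $Q^\star$.** Let $\beta=1/(8d+8)$. In the MDP indexed by $\theta$, the cost is Bernoulli with mean

$$\tfrac12+\beta\big(|s|^2+|a|^2-\gamma|y|^2-b(y)\big)\in[1/4,3/4].$$

The null MDP, indexed by $\varnothing$, omits $b$. Since $w$ vanishes outside the interior of $\mathcal S$, we have $w(y)=w(s+\tau a)$. Substitution in the Bellman equation gives

$$V^\star_\theta=\frac H2+\beta(|s|^2-e(s)),\qquad Q^\star_\theta=\frac H2+\beta\big(|s|^2+|a|^2-w(s+\tau a)\big),$$

and $V^\star_\varnothing=H/2+\beta|s|^2$.

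Since $w(z)=\frac14\min_{|z'-\theta|\ge R}|z-z'|^2$, the function $|z|^2/4-w(z)$ is a supremum of affine functions. The quadratic $|s|^2+|a|^2-|s+\tau a|^2/4$ is convex because $\tau\le1$. Hence $Q^\star_\theta$ is convex. Its Lipschitz constant is at most $\beta(2\sqrt{2d}+1)\le1$.

**Step 3: Show that one policy serves few alternatives.** Choose $R$ so that $\varepsilon=\beta R^2/32$. For a policy $\pi$ and initial state $s$, let

$$o^\pi_s=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_s(S_{t+1}\in\cdot).$$

This probability measure does not depend on $\theta$. The bound on $b$ gives

$$V^\pi_\theta(s)\ge V^\star_\varnothing(s)-\tfrac14\beta R^2\,o^\pi_s(O_\theta).$$

Let $G$ be an $(R/2)$-net of $\mathcal S$ with $|G|\le C_dR^{-d}$. At a point $s\in G$ nearest to $\theta$, we have $e(s)\ge R^2/16$. If $\pi$ is $\varepsilon$-optimal for $\theta$, it follows that $o^\pi_s(O_\theta)\ge1/8$.

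Choose $m\ge(H/(2R))^d$ parameters $\theta$ with disjoint balls $O_\theta$. Any one policy is $\varepsilon$-optimal for at most $8|G|$ of them. This is at most $m/3$ once $H\ge H_0(d)$.

**Step 4: Change the measure.** Let $N$ be the budget, and let $N_\theta$ count queries whose next state lies in $O_\theta$. On these queries the mean cost changes by at most $8\varepsilon/H$, and elsewhere it is unchanged. Hence

$$\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_\theta)\le C(\varepsilon/H)^2\,\mathbb E_\varnothing N_\theta,\qquad\sum_\theta N_\theta\le N.$$

By Step 3 and Pinsker's inequality, the success probability averaged over $\theta$ is at most

$$\frac13+\sqrt{\frac{C\varepsilon^2N}{2H^2m}}.$$

Since $m\ge c_dH^d\varepsilon^{-d/2}$, this is at most $2/3$ whenever $N\le cH^{2+d}\varepsilon^{-2-d/2}$. ∎

## G Proof of Proposition 5.1

**The design.** A vector on $Z$ extends to a member of $\mathcal F$ exactly when $|f(x_0)|\le1$ and there are slopes $|y_z|\le\Lambda$ with

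$$f(z')\ge f(z)+\langle y_z,z'-z\rangle\qquad(z'\ne z).$$

A small positive multiple of $|x-x_0|^2$ satisfies these constraints strictly. Conic duality therefore replaces each constraint quantified over $\mathcal F$ in (4)–(5) by polynomially many second-order-cone constraints. The bound on $\sum_x\omega_z(x)^2/\nu(x)$ has such a representation too.

**The value update.** The objective $\mathcal J_n$ is convex and involves $v$ at polynomially many states. Nonnegative values at these states extend to a member of $\mathcal V$ exactly when each has a supporting affine function that obeys the class's slope bound and its upper range bound on $\mathcal S$. An extension is the maximum of these functions and zero. These are convex constraints, with the range bound expressed through the support function of $\mathcal S$. The same description covers the choice of $v$ for $Q^\star$ recovery.

**The supersolution.** Any $v\in\mathcal V$ with $v(s_i)\le t_i(v)$ for all $i$ satisfies $v\le\operatorname{Env}(t(v))$. Monotone iteration gives $v\le\widehat v$, and $\widehat v$ is itself feasible. Maximizing the sum of the values at the sampled next states therefore determines the labels $t(\widehat v)$ in one convex program. Evaluating $\widehat v(s)$ is another program of the same form.

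**The policy.** Extraction consists of the program defining $U_t(s)$ and a projection onto $\mathcal A(s)$.

For fixed dimensions, $T$, $|G|$, $|Z|$ and all anchor and sample counts have the stated polynomial size. ∎
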